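# Co-exposure maximization for campaigns that spread alike

Claude

*Autonomous unpublished manuscript*

## Abstract

A social platform can counter one-sided exposure by seeding two opposing campaigns so that many users meet both. Tu, Aslay and Gionis formalized this task as co-exposure maximization. For two disjoint sets of $k$ seeds they gave an $O(k)$-approximation and proved constant-factor hardness. In this paper we ask whether the problem becomes easier when the campaigns spread alike. We show that it does only if a user may seed both campaigns. In that case, if the campaigns' exposure probabilities are within a factor $\kappa$ of each other, we obtain ratio $O(\min\{k,\sqrt{\kappa k}\})$. This ratio is optimal up to a factor $k^\varepsilon$, so identical propagation probabilities save exactly a square root. With disjoint seeds, ratio $k^{1-\varepsilon}$ is unattainable even when every propagation probability is 1. The bounds extend to unequal budgets. The lower bounds assume only that W[1] has no randomized fixed-parameter algorithms.

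## 1 Introduction

Many users of online social networks encounter only one side of a public debate. A platform that distributes opposing campaigns can respond by choosing where each campaign starts. Tu, Aslay and Gionis [16] proposed *co-exposure maximization* (CoEM) as a model of this choice. A host selects disjoint sets of $k_r$ red and $k_b\ge k_r$ blue seeds, and aims to maximize the expected number of users reached by both cascades. Their algorithm has approximation ratio $(1+2\lceil k_b/k_r\rceil)k_r$, and their hardness result excludes ratios below $e/(e-1)$.

Their experiments distinguish campaigns with equal propagation probabilities from campaigns with different ones, but their guarantee does not. One might expect the first case to be easier, since a good seed for one campaign is then equally good for the other.

In this paper we determine how much similarity helps. We measure it by the *disparity* $\kappa$: the largest factor by which switching campaigns changes the probability that a seed set reaches a user. We consider both disjoint seed sets and seed sets that may overlap, as when a news outlet carries both messages. For $k_r=k_b=k$, the best polynomial-time ratios are as follows, up to a factor $k^\varepsilon$.

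| | Equal probabilities | Disparity $\kappa\le k$ | Arbitrary probabilities |
|---|---|---|---|
| Seeds may be shared | $\sqrt k$ | $\sqrt{\kappa k}$ | $k$ |
| Seeds are disjoint | $k$ | $k$ | $k$ |

For unequal budgets the two rows become $\min\{k_r,\sqrt{\kappa k_b}\}$ and $k_r$. In particular, for equal budgets the exponent in the guarantee of Tu et al. is optimal.

Our study is theoretical. All proofs appear in the supplementary material.

## 2 Related work

Our work belongs to the study of balanced exposure under the independent-cascade model [12]. Garimella et al. [11] count the users reached by both campaigns or by neither, an objective that admits constant-factor approximation. Becker et al. [3] extend it to more campaigns, and derive hardness from densest-subgraph problems. Both papers also consider campaigns that use the *same coin flips*. With shared seeds, that assumption would turn co-exposure maximization into ordinary influence maximization. Here, as in [16], the cascades are independent even when their probabilities are equal.

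The closest lower bounds come from other problems. Densest $k$-subgraph reduces to problems in which an element must be covered twice [2, 9], and the same reduction applies to CoEM. The result of Manurangsi et al. [13] therefore excludes ratio $o(k)$ for CoEM, under the average-case Strongish Planted Clique Hypothesis. The reduction gives no gap growing with $k$ for equal probabilities and shared seeds, because its instances are then maximum-coverage instances.

Dinur and Manurangsi [10] prove $k^{1-o(1)}$-hardness for binary constraint satisfaction with $k$ variables under the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026 (see [8]), and we do not use it. Chen et al. [8] prove $k^{1-\varepsilon}$-hardness for $k$-Clique under $\mathrm{FPT}\ne\mathrm{W}[1]$. A clique gap does not suffice for our purpose, since a graph without large cliques can still be dense.

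Several of our tools are borrowed. We check consistency by comparing polynomials on intersecting hyperplanes, following Raz and Safra [15]. The use of long paths to handle very low agreement is due to Dinur and Manurangsi [10]. We analyze those paths through entropy increments, a standard method for random walks [5]. Certifying vanishing by a quotient polynomial is standard in proof checking [4], and Frobenius powers appear, in a different encoding, in [8]. Our algorithm extends the idea behind the $\sqrt k$-approximation for sparse PCA of Chan et al. [7], which responds to one column of the matrix at a time.

## 3 Problem definition

**Ingredients.** We are given a directed graph $G=(V,E)$ with $n$ nodes and budgets $1\le k_r\le k_b\le n$. Each edge $e$ has probabilities $p^r_e$ and $p^b_e$, for the red and blue campaigns.

**Propagation model.** Edge $e$ is live for campaign $i\in\{r,b\}$ with probability $p^i_e$, independently over edges and campaigns. Let $P^i_v(S)$ be the probability that $v$ is reachable from $S$ along edges live for $i$. Seeds reach themselves. Writing $P^i(S)$ for the vector of these probabilities, the expected co-exposure is
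$$C(S_r,S_b)=\langle P^r(S_r),P^b(S_b)\rangle .$$

**Problem 3.1** (CoEM [16] and Shared-CoEM). *Maximize $C(S_r,S_b)$ subject to $|S_r|\le k_r$ and $|S_b|\le k_b$. In CoEM the two sets must be disjoint. In Shared-CoEM they may overlap.*

An algorithm has *ratio* $R$ if, with probability at least $2/3$, it returns a feasible pair of value at least $\mathrm{OPT}/R$.

**Definition 3.1** (Disparity). *An instance has disparity at most $\kappa$ if $P^r_v(S)\le\kappa P^b_v(S)$ and $P^b_v(S)\le\kappa P^r_v(S)$ for all $v\in V$ and $S\subseteq V$.*

The homogeneous and weighted-cascade settings of [16] have disparity 1.

## 4 Theoretical analysis

We begin with the lower bounds. Our assumption is the randomized form of $\mathrm{FPT}\neq\mathrm{W}[1]$: for no computable $f$ does a bounded-error algorithm decide in time $f(h)N^{O(1)}$ whether an $N$-vertex graph has an $h$-clique.

**Theorem 4.1.** *Fix rationals $\rho\in(0,1]$, $\sigma\in[0,1]$ and $\varepsilon\in(0,1)$. Let $k_b=k$, $k_r=\lceil k^\rho\rceil$ and $\kappa=\lceil k^\sigma\rceil$. Under the assumption above, no randomized polynomial-time algorithm achieves either of the following for all large $k$:*

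*(a) ratio $\min\{k_r,\sqrt{\kappa k_b}\}/k^\varepsilon$ for Shared-CoEM on instances of disparity at most $\kappa$;*

*(b) ratio $k_r/k^\varepsilon$ for CoEM on instances in which all probabilities equal 1.*

The rest of this section sets up the reduction. Logarithms are in base 2. Put
$$\delta=\varepsilon/2,\qquad J=\lceil100/\delta\rceil,\qquad L=2^J,\qquad M=3L+6 .$$
Let $(\Gamma,h)$ be a Clique instance with $N$ vertices and $h\ge2$. By adding isolated vertices, we may assume that $N$ exceeds any required computable function of $h$ and $\varepsilon$. Constants in asymptotic notation depend only on $\varepsilon$. Set
$$\lambda=\lceil\log N\rceil,\qquad k=\lambda^{\lceil10/\delta\rceil},\qquad d=k^\delta\ge\lambda^{10}.$$
Let $q$ be a power of 3 with $\sqrt k\le q\le3k$, to be chosen later. Write $\mathbb F=\mathbb F_q$ and $K=\lambda^4k/q$. All hyperplanes are affine.

We first encode a clique as a polynomial map that can be checked on one hyperplane.

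**Lemma 4.2.** *In time $N^{O(1)}$ one can construct positive integers $g\le\lambda$ and $c$, a family $\mathcal A$ of at least $q^M/2$ hyperplanes of $\mathbb F^{M+1}$, and for each $H\in\mathcal A$ a list $\mathcal L_H$ of polynomial maps $H\to\mathbb F^c$ of degree at most $g$, with the following properties. Call a polynomial map $\mathbb F^{M+1}\to\mathbb F^c$ of degree at most $g$ a word, and say that $H$ accepts a word if its restriction to $H$ is in $\mathcal L_H$.*

*(i) There are at most $q^{\lambda^3}$ words.*

*(ii) If $\Gamma$ has an $h$-clique, some word is accepted by every $H\in\mathcal A$.*

*(iii) Otherwise, every word is accepted by at most a $3\lambda^2/q$ fraction of $\mathcal A$.*

The difficulty is that a clique takes $h\log N$ bits to describe, whereas a list entry may take only $O(\log N)$ bits. We achieve this compression with additive polynomials.

Next, draw $2k$ hyperplanes independently and uniformly from $\mathcal A$. A *candidate* is a pair $u=(H_u,f_u)$, where $H_u$ is a sampled hyperplane and $f_u\in\mathcal L_{H_u}$. Candidates will be the useful seeds. Two candidates $u,v$ *agree* if $f_u=f_v$ on $H_u\cap H_v$.

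**Lemma 4.3.** *With probability $1-o(1)$, the sample has the following properties.*

*(i) Any $L+2$ sampled hyperplanes have linearly independent normals.*

*(ii) For every disagreeing pair $\{u,v\}$ there is a set $Z(u,v)$ of at most $\lambda^4$ sampled hyperplanes that meets every set $\mathcal I$ of at most $L$ sampled hyperplanes for which $f_u=f_v$ on $H_u\cap H_v\cap\bigcap_{H\in\mathcal I}H$.*

*(iii) If $\Gamma$ has no $h$-clique, every family of pairwise agreeing candidates uses at most $K$ hyperplanes.*

We now describe how red and blue seeds can cooperate. The definition allows a solution to place many seeds on the same hyperplane.

**Definition 4.1** (Link graph). *A link graph is a bipartite multigraph whose red side is a set of at most $k_r$ candidates and whose blue side is a set of at most $k$ candidates. Each edge joins different candidates $u,v$. It carries a pair $\{H,H'\}$ of distinct sampled hyperplanes such that $H_u,H_v\in\{H,H'\}$ and $f_u=f_v$ on $H\cap H'$. Edges incident to the same vertex carry different pairs.*

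A clique in $\Gamma$ gives a link graph with $k_rk$ edges. Without a clique, all link graphs are sparse.

**Lemma 4.4.** *If $\Gamma$ has no $h$-clique and the sample satisfies Lemma 4.3, every link graph has at most $4(k^{1+\delta}+Kk_r)$ edges.*

For part (b) of Theorem 4.1 we place users on the intersections $H\cap H'$, so that co-exposed users correspond to links. For part (a) we place users on individual points. After normalization, a clique gives value of order $k_rk$. Without a clique, a solution can gain about $k_rq/\kappa$ by using the same hyperplanes for both campaigns, and about $k_rk/q$ from accidental agreement at points. These terms balance at $q\approx\sqrt{\kappa k}$.

## 5 Algorithms

We now match the lower bounds. As usual, we estimate exposure with reverse-reachable sets [6]. Sample $\Theta$ live-edge graphs for each campaign $i$. Let $R^i_{vj}$ be the set of nodes that reach $v$ in sample $j$, and define
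$$\hat P^i_v(S)=\frac1\Theta\sum_{j}\mathbb 1[S\cap R^i_{vj}\ne\emptyset],\qquad \hat C(S_r,S_b)=\langle\hat P^r(S_r),\hat P^b(S_b)\rangle .$$
Each $\hat P^i_v$ is monotone and submodular. By Hoeffding's inequality and a union bound, $\Theta=O(n^3/\gamma^2)$ samples make all these probabilities accurate within $\gamma/(2n)$, with probability at least $1-2^{-n}$. All inner products of exposure vectors are then accurate within $\gamma$.

Our subroutine uses the concavity of the geometric mean. Below, norms are Euclidean, and products and square roots of vectors are taken coordinatewise.

**Lemma 5.1.** *Given a nonzero rational vector $w\ge0$, a polynomial-time procedure $\mathrm{Respond}(w)$ finds a pair $(S_r,S_b)$, feasible for Shared-CoEM, such that every feasible pair $(S_r',S_b')$ satisfies*
$$\Big\langle w,\sqrt{\hat P^r(S'_r)\,\hat P^b(S'_b)}\Big\rangle\le2\|w\|\sqrt{\hat C(S_r,S_b)} .$$

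It remains to choose the vectors $w$. The exposure vector of a single seed may have large norm, so we first select *anchor* sets relative to which all marginal vectors are short. Write $\Delta^i(s\mid A)=\hat P^i(A\cup\{s\})-\hat P^i(A)$.

**Algorithm 1: Anchor-Respond**

1. For each $i\in\{r,b\}$, start with $A_i=\emptyset$. Repeat $k_r$ times: add to $A_i$ a node $s$ maximizing $\|\Delta^i(s\mid A_i)\|$.
2. Form a pool containing the pairs $(A_r,A_r)$ and $(A_b,A_b)$.
3. For each $i$ and each nonzero $w\in\{\hat P^i(A_i)\}\cup\{\Delta^i(s\mid A_i):s\in V\}$, add $\mathrm{Respond}(w)$ to the pool.
4. Return the pair in the pool with the largest value of $\hat C$.

The algorithm does not need to know the disparity.

**Theorem 5.2.** *With $\gamma=1/4$, Algorithm 1 runs in polynomial time and has ratio $11\sqrt{\kappa k_b}$ for Shared-CoEM on instances of disparity at most $\kappa$.*

The remaining upper bound is a routine use of the greedy algorithm.

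**Lemma 5.3.** *Both CoEM and Shared-CoEM have polynomial-time algorithms with ratio $2k_r$ on instances with $\mathrm{OPT}\ge1$.*

The condition $\mathrm{OPT}\ge1$ only controls sampling error. It always holds for Shared-CoEM. It holds for CoEM whenever an edge between distinct nodes has probability 1, and so for the instances of Theorem 4.1(b). Together, Theorem 5.2 and Lemma 5.3 match both parts of Theorem 4.1 up to a factor $O(k^\varepsilon)$.

## 6 Conclusions

We have determined the approximation exponent of co-exposure maximization in terms of the budgets and the disparity. The optimal ratio is essentially $\min\{k_r,\sqrt{\kappa k_b}\}$ when seeds may be shared, and $k_r$ when they may not.

Several questions remain. Our reduction uses budgets polylogarithmic in $N$, so it does not determine the best ratio as a function of the network size. Nor does it rule out better ratios in time $f(k)n^{O(1)}$. It would also be useful to replace the linear programs inside Algorithm 1 by a procedure that scales to large networks.

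## Broader impact

Our results show that allowing users to carry both campaigns can improve what a host is able to guarantee. They are worst-case statements about a model, and do not show that co-exposure changes opinions. The objective also ignores the accuracy of the messages, which any deployment would have to address separately.

# Supplementary material

We use two standard facts about a nonzero polynomial of degree at most $g<q$ on an affine space over $\mathbb F$. It vanishes on at most a $g/q$ fraction of the points. It is also divisible by the equation of every hyperplane on which it vanishes, so there are at most $g$ such hyperplanes.

## A Proof of Theorem 4.1

Assume that the sample satisfies Lemma 4.3. Call its first $k$ hyperplanes red and the others blue. If $\Gamma$ has an $h$-clique, restrict the word of Lemma 4.2(ii) to $k_r$ red hyperplanes and to all $k$ blue hyperplanes. We call the resulting disjoint sets of candidates the *intended solution*.

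Both networks below have size $N^{O(1)}$, and $C$ can be evaluated exactly on them in polynomial time. Since $\delta<\varepsilon$, it suffices to establish gaps of $\Omega(\min\{k_r,\sqrt{\kappa k}\}/k^\delta)$ and $\Omega(k_r/k^\delta)$, respectively. An algorithm with the stated ratio, repeated a constant number of times, would then decide Clique with bounded error in time $f(h)N^{O(1)}$.

**Part (a).** Choose $\sqrt{\kappa k}\le q<3\sqrt{\kappa k}$. Put $\theta=1/k$, $\omega=4k^3q$ and
$$U=\omega\theta^2q^{M-1}=4kq^M .$$
The network has three layers: candidates, relays and audience nodes.

- Each candidate $(H,f)$ has an edge to the *relay* $(H,p,f(p))$, for every $p\in H$. These edges have probability 1 for both campaigns.
- Each relay $(H,p,\phi)$ has an edge to the *audience node* $(p,\phi,j)$, for every $1\le j\le\omega$. Its probability $\theta^i_H$ for campaign $i$ is $\theta$ if $H$ has color $i$, and $\theta/\kappa$ otherwise.

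*Disparity.* Fix a seed set. Seeds, candidates and relays have the same exposure probability for both campaigns. For any other node, with $s$ exposed in-neighbors, both probabilities lie between $1-(1-\theta/\kappa)^s$ and $1-(1-\theta)^s$. By concavity of $t\mapsto1-(1-t)^s$, these bounds are within a factor $\kappa$.

*Completeness.* In the intended solution, let $n_i(p)\le k$ count the seeds of campaign $i$ whose hyperplane contains $p$. All seeds take the same value at $p$. The corresponding audience nodes are exposed to campaign $i$ with probability $1-(1-\theta)^{n_i(p)}\ge\theta n_i(p)/2$. Two sampled hyperplanes share $q^{M-1}$ points, so
$$\mathrm{OPT}\ge\frac{\omega\theta^2}4\sum_pn_r(p)n_b(p)=\frac{U k_rk}4 .$$

*Soundness.* Suppose there is no $h$-clique, and let $(S_r,S_b)$ be feasible. Candidates, relays and seeded audience nodes contribute at most $k_r(1+q^M)+2k\le U$. To bound the rest, discard the audience seeds and replace each relay seed by one of its in-neighbors. This does not decrease the exposure of any unseeded audience node, and all seeds are now candidates.

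Let $N(H,H')$ count the pairs $(p,\phi)$ such that some red seed on $H$ and some blue seed on $H'$ both take the value $\phi$ at $p$. By a union bound over relays, the audience contributes at most
$$\omega\sum_{H,H'}\theta^r_H\theta^b_{H'}N(H,H').$$
We split this sum into three parts.

First, $\theta^r_H\theta^b_H=\theta^2/\kappa$ and $\sum_HN(H,H)\le k_rq^M$. The terms with $H=H'$ therefore contribute at most $Uk_rq/\kappa\le9Uk_rk/q$.

Second, two disagreeing seeds on different hyperplanes take equal values at no more than $gq^{M-2}$ points. All such pairs together contribute at most $Ugk_rk/q$.

Third, consider each ordered pair $H\ne H'$, and each map on $H\cap H'$ that is the restriction both of a red seed on $H$ and of a blue seed on $H'$. Join one such red seed to one such blue seed by an edge carrying $\{H,H'\}$. A seed has only one restriction to each intersection, so this is a link graph. Each edge accounts for $q^{M-1}$ pairs $(p,\phi)$, and hence for a contribution of at most $U$.

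By Lemma 4.4,
$$\frac{C(S_r,S_b)}U\le1+(9+g)\frac{k_rk}q+4(k^{1+\delta}+Kk_r)=O\Big(k^\delta\Big(k+\frac{k_rk}q\Big)\Big).$$
The gap is $\Omega(\min\{k_r,q\}/k^\delta)$, as required.

**Part (b).** Choose $k\le q<3k$, so that $K\le\lambda^4\le k^\delta$. For every candidate $(H,f)$ and every sampled $H'\ne H$, create an edge from $(H,f)$ to the *target* $(\{H,H'\},f|_{H\cap H'})$. All probabilities are 1. The intended solution co-exposes $k_rk$ targets.

Suppose there is no $h$-clique, and take disjoint feasible seed sets. Candidates have no incoming edges, so none is co-exposed. At most $2k$ targets are seeds. Every other co-exposed target has a red and a blue seed among its in-neighbors, and these are different candidates. Join one such pair of seeds by an edge carrying the target's pair of hyperplanes.

Different out-neighbors of a candidate have different pairs of hyperplanes, so we obtain a link graph. Lemma 4.4 gives $\mathrm{OPT}\le2k+8k^{1+\delta}$. The gap is $\Omega(k_r/k^\delta)$. ∎

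## B Proof of Lemma 4.2

**Parameters.** Put
$$D=3^{\binom h2},\qquad a=\lceil\lambda^{1/(4M)}\rceil,\qquad B=\big\lceil\lambda^{(1+1/(2M))/(M+1)}\big\rceil,\qquad g=(M+1)B .$$
Let $\tau$ be the least integer with $a^{\tau D^M}\ge N$, and put $m=\tau D^M$. Since $N$ is large in terms of $h$, we have $m=O(\lambda/\log\lambda)$ and
$$3DM\le g\le\lambda,\qquad 4maD<B^{M+1},\qquad gB^M+\tbinom h2<\lambda^2,\qquad (g+1)^{M+1}\le\lambda^2 .$$
Also $\log q=O(\log\lambda)$, and hence $q^m=N^{O(1)}$.

Write points of $\mathbb F^{M+1}$ as $(z,y)$ with $z\in\mathbb F^M$. Let $\mathcal M=\{0,2,\dots,2D-2\}^M$. Using a formal variable $T$, identify $x\in\mathbb F^m$ with the polynomial
$$x(z,T)=\sum_{\mu\in\mathcal M}\sum_{\nu=0}^{\tau-1}x_{\mu\nu}z^\mu T^\nu .$$

**Testing adjacency.** Fix $\Sigma\subseteq\mathbb F$ of size $a$, and give the vertices of $\Gamma$ distinct codes in $\Sigma^m$. Let $\Psi_1$ be the polynomial on $\mathbb F^{2m}$, of degree less than $a$ in each variable, that equals 0 on pairs of codes of adjacent vertices and 1 on the rest of $\Sigma^{2m}$.

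The norm of the degree-$2m$ extension of $\mathbb F$ is a form of degree $2m$ in $2m$ variables whose only zero over $\mathbb F$ is the origin. Substitute $\prod_{s\in\Sigma}(X_j-s)$ for its $j$th variable. The resulting polynomial $\Psi_2$ has zero set $\Sigma^{2m}$.

For a nonsquare $\xi\in\mathbb F$, put $\Psi=\Psi_1^2-\xi\Psi_2^2$. It has degree at most $4ma$, and its zeros in $\mathbb F^{2m}$ are exactly the pairs of codes of adjacent vertices. It can be evaluated in time $q^{O(m)}$.

**Additive interpolation.** Choose elements $t_{jl}\in\mathbb F$, for $1\le j<l\le h$, that are linearly independent over $\mathbb F_3$. Put $\Pi(y)=\prod_{j<l}(y-t_{jl})$.

A polynomial $\sum_{0\le s<\binom h2}c_sy^{3^s}$ is additive and has degree less than $D$. If it vanishes at every $t_{jl}$, it has $D$ roots and is zero. Such polynomials can therefore take arbitrary values at the $t_{jl}$. For $1\le i\le h$, let $\Lambda_i$ be the pair of such polynomials with
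$$\Lambda_i(t_{jl})=(\mathbb 1[i=j],\,\mathbb 1[i=l]).$$

For $\mathbf x=(x_1,\dots,x_h)\in(\mathbb F^m)^h$, define
$$F_{\mathbf x}(z,y,T)=\sum_i\Lambda_i(y)x_i(z,T),\qquad Q_{\mathbf x}(y)=\Psi\Big(\sum_i\Lambda_i(y)x_i\Big).$$
Then $\deg Q_{\mathbf x}\le4maD$ and $Q_{\mathbf x}(t_{jl})=\Psi(x_j,x_l)$. Thus $\Pi$ divides $Q_{\mathbf x}$ if and only if $\mathbf x$ encodes an $h$-clique.

Let $\operatorname{ev}$ be the operation that keeps only the monomials $z^\mu T^\nu$ with $\mu\in\mathcal M$. For $\alpha\in\mathbb F^M$ and $\beta\in\mathbb F$, additivity gives $\Lambda_i(\beta+\alpha\cdot z)=\Lambda_i(\beta)+\Lambda_i(\alpha\cdot z)$. Every monomial of the last term is an odd power of a single variable, whereas all exponents in $\mathcal M$ are even. Consequently
$$\operatorname{ev}F_{\mathbf x}(z,\beta+\alpha\cdot z,T)=\sum_i\Lambda_i(\beta)x_i. \tag{1}$$
In particular, the right side does not depend on $\alpha$.

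**Hyperplanes and lists.** Put $\zeta(y)=(y^B,y^{B^2},\dots,y^{B^M})$. By writing exponents in base $B$, we can express every univariate polynomial of degree less than $B^{M+1}$ as $W(\zeta(y),y)$, with $\deg W\le g$.

Let $\mathcal A$ consist of the hyperplanes $y=\beta+\alpha\cdot z$ with $\beta\ne0$ and $\alpha\cdot\zeta(\beta)=0$. There are $q^{M-1}$ of them for each intercept $\beta$, and each contains the point $(\zeta(\beta),\beta)$.

Set $c=2\tau+hD^M+1\le\lambda$. We group the coordinates of a word into pairs $F_\nu$ for $0\le\nu<\tau$, polynomials $Y_{i\mu}$ for $1\le i\le h$ and $\mu\in\mathcal M$, and one polynomial $W$. Write $F=\sum_\nu F_\nu T^\nu$. A word has at most $c(g+1)^{M+1}\le\lambda^3$ coefficients, which proves (i).

We use $z$ as the coordinate on each hyperplane. The list of $y=\beta+\alpha\cdot z$ consists of all maps $(\bar F,\bar Y,\bar W)$ of degree at most $g$ such that each $\bar F_\nu$ has degree less than $3D$ in each variable, and
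$$\bar F\big|_{T=\beta}=\sum_{i,\mu}\bar Y_{i\mu}(\zeta(\beta))\,z^\mu\Lambda_i(\beta+\alpha\cdot z), \tag{2}$$
$$\Psi(\operatorname{ev}\bar F)=\Pi(\beta)\,\bar W(\zeta(\beta)). \tag{3}$$
The number of coefficients to enumerate is at most
$$2\tau(3D)^M+(hD^M+1)(g+1)^M=O(\lambda/\log\lambda).$$
Indeed, the first term equals $2\cdot3^Mm$, and $(g+1)^M=O(\lambda^{(M+1/2)/(M+1)})$. All lists can therefore be constructed in time $N^{O(1)}$.

**Proof of (ii).** Let $\mathbf x$ encode a clique. Take $F=F_{\mathbf x}$, and choose $Y_{i\mu}$ and $W$ of degree at most $g$ with
$$Y_{i\mu}(\zeta(y),y)=\sum_\nu(x_i)_{\mu\nu}y^\nu,\qquad W(\zeta(y),y)=Q_{\mathbf x}(y)/\Pi(y).$$
This is a word, and its restrictions satisfy the degree conditions. Equation (2) holds by the definition of $F_{\mathbf x}$, and (3) follows from (1).

**Proof of (iii).** Fix any word $(F,Y,W)$. Call $\beta$ *rich* if more than $g$ hyperplanes with intercept $\beta$ accept it. If fewer than $\lambda^2$ values are rich, the accepting fraction is at most
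$$\frac{\lambda^2}{q-1}+\frac g{q^{M-1}}\le\frac{3\lambda^2}q .$$
Suppose instead that at least $\lambda^2$ values are rich. For a rich $\beta$, equation (2) shows that
$$F(z,y,\beta)-\sum_{i,\mu}Y_{i\mu}(\zeta(\beta),\beta)\,z^\mu\Lambda_i(y)$$
vanishes on more than $g$ hyperplanes. Its degree in $(z,y)$ is at most $g$, so it is zero.

Thus $F(z,y,T)$ lies in the span of the maps $z^\mu\Lambda_i(y)$ for at least $\tau$ values of $T$. By interpolation, so does every $F_\nu$. Hence $F=F_{\mathbf x}$ for some $\mathbf x$.

Now (1) and (3) give $Q_{\mathbf x}(\beta)=\Pi(\beta)W(\zeta(\beta),\beta)$ at every rich $\beta$. Both sides have degree less than $\lambda^2$, so they are equal as polynomials. Therefore $\Pi$ divides $Q_{\mathbf x}$, and $\Gamma$ has an $h$-clique. ∎

## C Proof of Lemma 4.3

At most $2q^{L+1}$ hyperplanes have their normal in a given subspace of dimension at most $L+1$. Likewise, at most $2q^{L+1}$ hyperplanes contain a given nonempty affine subspace of codimension at most $L+2$. For a uniform member of $\mathcal A$, each of these events has probability at most $4q^{L+1-M}$. Recall also that $2k\le2q^2$.

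**(i)** The probability that some sampled normal lies in the span of $L+1$ others is at most $(2k)^{L+2}\cdot4q^{L+1-M}=O(1/q)$.

**(ii)** Fix a scalar polynomial $Q$ on $\mathbb F^{M+1}$ of degree at most $g$, and two sample indices, possibly equal. Condition on their hyperplanes $H,H'$, and suppose that $Q$ does not vanish identically on $H\cap H'$. Call a set of at most $L$ other indices *bad* if its hyperplanes cut $H\cap H'$ in a nonempty subspace on which $Q$ vanishes identically. Bad sets are nonempty.

Reveal the hyperplanes of a fixed index set one at a time. If the set is bad, some step cuts a subspace on which $Q\not\equiv0$ down to one of its at most $g$ hyperplanes on which $Q\equiv0$. The set is therefore bad with probability at most $4Lgq^{L+1-M}$. The expected number of bad sets is at most
$$(2k)^L\cdot4Lgq^{L+1-M}\le1/q .$$
Disjoint index sets are bad independently. Hence the probability that there are $2\lambda^3$ pairwise disjoint bad sets is at most $q^{-2\lambda^3}$.

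Take a union bound over at most $q^{\lambda^3}$ polynomials and $4k^2$ pairs of indices. With probability $1-o(1)$, in every case a maximal disjoint family of bad sets has a union of size at most $2L\lambda^3\le\lambda^4$. This union meets every bad set.

For disagreeing $u,v$, extend $f_u$ and $f_v$ to words. Let $Q$ be a coordinate of their difference that does not vanish identically on $H_u\cap H_v$, and let $Z(u,v)$ be the corresponding union. If $\mathcal I$ is as in the statement, the intersection there is nonempty by (i). So $\mathcal I\setminus\{H_u,H_v\}$ is bad and meets $Z(u,v)$.

**(iii)** By Lemma 4.2(iii), the number of sampled hyperplanes accepting a fixed word is binomial with mean at most $6\lambda^2k/q$. It exceeds $K$ with probability at most $(6e/\lambda^2)^K\le2^{-\lambda^4/3}$. There are $2^{O(\lambda^3\log\lambda)}$ words. With probability $1-o(1)$, none is accepted by more than $K$ sampled hyperplanes.

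It remains to show that pairwise agreeing candidates $(H_1,f_1),(H_2,f_2),\dots$ on distinct hyperplanes are restrictions of one word. Let $\ell_i=0$ be an equation of $H_i$, and suppose that a word $F$ restricts to $f_1,\dots,f_j$.

On $H_{j+1}$, the map $f_{j+1}-F$ vanishes on the $j$ hyperplanes $H_i\cap H_{j+1}$, which are distinct by (i). It therefore equals $\ell_1\cdots\ell_jR$, where $\deg R\le g-j$, or $R=0$ if $j>g$. Extend $R$ to $\mathbb F^{M+1}$ without increasing its degree. The word $F+\ell_1\cdots\ell_jR$ restricts to $f_1,\dots,f_{j+1}$, and induction completes the proof. ∎

## D Proof of Lemma 4.4

Suppose that a link graph has more than $4(dk+Kk_r)$ edges. Call an edge $uv$ *internal* if $H_u=H_v$, and *external* otherwise. Keep only the more frequent type, which leaves more than $dk+(d+2K)k_r$ edges.

Repeatedly delete blue vertices of degree less than $d$ and red vertices of degree less than $d+2K$. This cannot remove all edges. We obtain a nonempty link graph with edges of one type, blue degrees at least $d$, and red degrees at least $d+2K$.

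The *tag* of an edge at its endpoint $u$ is the member of its pair other than $H_u$. The edges at $u$ have distinct tags.

**Step 1: the ends of a suitable walk usually agree.** Let $X_0,X_1,\dots$ be the stationary random walk on this graph. Thus $X_0$ is chosen proportionally to degree, and step $i$ follows a uniform edge $e_i$ at $X_{i-1}$. Let $\eta_j$ be the conditional entropy of $X_j$ given $X_0$. Since $0\le\eta_j\le\log(2k)$, some $t\in\{1,2,4,\dots,2^{J-1}\}$ satisfies
$$\eta_{2t}-\eta_t\le\log(2k)/J .$$

Consider the first $2t\le L$ steps. For $i\le t$, record the tag of $e_i$ at $X_{i-1}$. For $i>t$, record its tag at $X_i$. By induction from the two ends, each hyperplane carried by an edge of the walk is $H_{X_0}$, $H_{X_{2t}}$ or a recorded tag. All maps along the walk coincide on the intersection of these hyperplanes. If $X_0$ and $X_{2t}$ disagree, Lemma 4.3(ii) therefore puts some recorded tag in $Z=Z(X_0,X_{2t})$. Set $Z=\emptyset$ when they agree.

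For $i\le t$, let $p_i$ be the probability that the $i$th recorded tag lies in $Z$. By the Markov property and stationarity, the conditional mutual information satisfies
$$\mathrm I(e_i;X_{2t}\mid X_0,X_{i-1})=\eta_{2t-i+1}-\eta_{2t-i}.$$
This quantity is the relative entropy between two laws of $(X_0,X_{i-1},e_i,X_{2t})$. The first is the true law. In the second, $e_i$ is replaced by a fresh uniform edge at $X_{i-1}$. Under the second law, the tag lies in $Z$ with probability at most $\lambda^4/d\le d^{-1/2}$. Applying the data-processing inequality to this event gives
$$p_i\log\sqrt d-1\le\eta_{2t-i+1}-\eta_{2t-i}.$$
Sum over $i\le t$, and use reversibility for the other half of the walk. We obtain
$$\Pr[X_0,X_{2t}\text{ disagree}]\le\frac{2(\eta_{2t}-\eta_t+t)}{(\delta/2)\log k}\le\frac4{J\delta}+o(1)\le\frac1{20}.$$

Both ends are blue with probability $1/2$, and this event is determined by $X_t$. Given $X_t$, the two ends are independent and identically distributed. So there is a distribution $\pi$ on blue vertices, the law of a $t$-step walk from some fixed vertex, under which two independent samples disagree with probability at most $1/10$.

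**Step 2: internal edges.** In this case the walk stays on one hyperplane, so two samples from $\pi$ agree only if they are equal. The endpoints $u,v$ of any edge disagree, because they are different candidates on one hyperplane. By Lemma 4.3(ii), the tag of every edge between them lies in $Z(u,v)$, so there are at most $\lambda^4$ such edges.

Considering the last step of the walk, every vertex has $\pi$-mass at most $\lambda^4/d$. Two samples thus agree with probability at most $\lambda^4/d<9/10$, a contradiction.

**Step 3: external edges.** Now the edges at a red vertex lead to distinct hyperplanes. Hence the vertices on any one hyperplane have total $\pi$-mass at most $1/(d+2K)$.

Call a blue vertex *good* if it disagrees with at most $1/3$ of the mass of $\pi$. By Markov's inequality, the good vertices have mass at least $7/10$.

For good $u$ and $v$, the vertices $w$ that agree with both have mass at least $1/3$. For each such $w$ we have $f_u=f_v$ on $H_u\cap H_v\cap H_w$. If $u$ and $v$ disagreed, all these hyperplanes $H_w$ would lie in $Z(u,v)$, and their total mass would be at most $\lambda^4/d<1/3$.

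The good vertices therefore agree pairwise. They use at least $\frac7{10}(d+2K)>K$ hyperplanes, contradicting Lemma 4.3(iii). ∎

## E Proof of Lemma 5.1

We use the standard relaxation of coverage [1]. For vectors $\xi^i\ge0$ with $\sum_s\xi^i_s=k_i$, put
$$\ell^i_v=\frac1\Theta\sum_j\min\Big\{1,\sum_{s\in R^i_{vj}}\xi^i_s\Big\},\qquad \Phi=\sum_vw_v\sqrt{\ell^r_v\ell^b_v}.$$
Let $\Phi^*$ be the maximum of $\Phi$. It is at least the left side of the claimed inequality, for every feasible $(S_r',S_b')$. Placing both budgets on one node also shows that $\Phi^*\ge\max_vw_v$.

To approximate $\Phi^*$ by a linear program, let
$$\psi(x,y)=\min_{j\in\mathbb Z,\ |j|\le\lceil\log(20n)\rceil}\tfrac12\,(2^jx+2^{-j}y).$$
For $x,y\in[0,1]$ we have
$$\sqrt{xy}\le\psi(x,y)\le1.07\sqrt{xy}+\frac1{20n}.$$
The first inequality is AM–GM. For the second, choose $2^j$ within a factor $\sqrt2$ of $\sqrt{y/x}$ if this number is in range, and choose the nearer end of the range otherwise.

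The function $\psi$ is monotone, concave and piecewise linear. Hence $\sum_vw_v\psi(\ell^r_v,\ell^b_v)$ can be maximized by a linear program of polynomial size. Its solution satisfies $\Phi^*\le1.07\,\Phi+\Phi^*/20$, and so $\Phi\ge0.88\,\Phi^*$.

Form $S_i$ from $k_i$ independent draws with distribution $\xi^i/k_i$, independently for the two campaigns. A set $R$ is hit with probability
$$1-\big(1-\xi^i(R)/k_i\big)^{k_i}\ge(1-1/e)\min\{1,\xi^i(R)\}.$$
By independence and Cauchy–Schwarz,
$$\mathbb E[\hat C(S_r,S_b)]\ge(1-1/e)^2\sum_v\ell^r_v\ell^b_v\ge(1-1/e)^2\frac{\Phi^2}{\|w\|^2}\ge\frac{(\Phi^*)^2}{4\|w\|^2}.$$
This expectation can be computed exactly after any of the draws have been fixed. The method of conditional expectations gives a pair attaining the bound. ∎

## F Proof of Theorem 5.2

The algorithm makes at most $2n+2$ calls to Respond, so it runs in polynomial time. Assume that all inner products are accurate within $1/4$. For nonempty $S$ we have $\hat C(S,S)\ge1$, and the disparity bound gives
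$$\|\hat P^i(S)\|^2\le\kappa\,C(S,S)+\tfrac14\le2\kappa\,\hat C(S,S).$$
Let $\mathrm{ALG}\ge1$ be the value of $\hat C$ at the returned pair. Since $(A_i,A_i)$ is in the pool,
$$\|\hat P^i(A_i)\|^2\le2\kappa\,\mathrm{ALG}. \tag{4}$$

The vector $\hat P^i(A_i)$ is the sum of the $k_r$ nonnegative marginal vectors chosen in line 1. Its squared norm is therefore at least the sum of their squared norms. By the greedy choice and submodularity, each of them has norm at least $\|\Delta^i(s\mid A_i)\|$, for every $s\in V$. Hence
$$\|\Delta^i(s\mid A_i)\|^2\le2\kappa\,\mathrm{ALG}/k_r. \tag{5}$$

Let $(S_r^*,S_b^*)$ be optimal. Put $x^i=\hat P^i(S_i^*)$ and $z=\sqrt{x^rx^b}$. Monotonicity and submodularity give, coordinatewise,
$$x^i\le\hat P^i(A_i)+\sum_{s\in S_i^*}\Delta^i(s\mid A_i).$$
By Lemma 5.1, each vector $w$ on the right satisfies $\langle w,z\rangle\le2\|w\|\sqrt{\mathrm{ALG}}$. Using (4) and (5),
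$$\langle x^i,z\rangle\le2\sqrt{2\kappa}\Big(1+\frac{k_i}{\sqrt{k_r}}\Big)\mathrm{ALG}\le4\sqrt{2\kappa}\,\frac{k_i}{\sqrt{k_r}}\,\mathrm{ALG}.$$
Finally, $x^r_vx^b_v=\sqrt{x^r_vz_v}\sqrt{x^b_vz_v}$. By Cauchy–Schwarz,
$$\hat C(S_r^*,S_b^*)^2\le\langle x^r,z\rangle\langle x^b,z\rangle\le32\,\kappa k_b\,\mathrm{ALG}^2 .$$
Both $\mathrm{OPT}$ and $\mathrm{ALG}$ are at least 1, so passing from $\hat C$ to $C$ costs a factor of at most $(4/3)^2$. The theorem follows because $\frac{16}9\sqrt{32}<11$. ∎

## G Proof of Lemma 5.3

Take $\gamma=1/(20k_r)$. For each $s\in V$, run the greedy algorithm with budget $k_b$ on the monotone submodular function $S\mapsto\hat C(\{s\},S)$. Use the ground set $V\setminus\{s\}$ for CoEM and $V$ for Shared-CoEM. Each run attains at least a $1-1/e$ fraction of its optimum [14]. Return the best pair found.

By subadditivity, an optimal pair satisfies
$$\hat C(S_r^*,S_b^*)\le\sum_{s\in S_r^*}\hat C(\{s\},S_b^*),$$
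and every pair on the right is feasible. When $\mathrm{OPT}\ge1$, the returned pair therefore has true value at least
$$(1-1/e)\frac{\mathrm{OPT}-\gamma}{k_r}-\gamma\ge\frac{\mathrm{OPT}}{2k_r}.$$
∎
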